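# A unified approximation of network location problems with non-closest service

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the location of exactly $p$ facilities on an undirected network when each demand is served by its $\ell$-th closest facility, the rank $\ell$ depending on the demand. We give a deterministic polynomial algorithm with an absolute constant approximation factor for every ordered median objective with nondecreasing nonnegative $\lambda$-weights. Ranks and demand weights are arbitrary. The result follows from a theorem on sums of arbitrary nondecreasing nonnegative functions of the service distances, in which a constant factor is lost in the distances and another in the cost. The main tool is a theorem on random flows in trees. The constants are very large.

**Keywords:** Location, networks, ordered median, vector assignment, approximation algorithms.

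## 1 Introduction

Nickel and Puerto [17] introduced the ordered median function to treat the median, center, cent-dian and $k$-centrum criteria together, and asked for an extension of their approach to several facilities. Their multi-facility section ends with a comparison to the vector assignment model of Weaver and Church [19]; see also [14]. That model uses a second ordering: each node ranks the facilities by distance and sends a prescribed fraction of its demand to each rank. In this paper we treat the two orderings together.

Constant approximation factors have been published for several special cases.

- For closest service and convex ordered objectives they are due to Byrka, Sornat and Spoerhase [4] and to Chakrabarty and Swamy [8, 9].
- Hajiaghayi et al. [12] let each client pay the sum of the distances to a given number of closest facilities. This was extended to nonincreasing assignment fractions in [3], and to ordered objectives by Deng and Zhang [10].
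- When a client pays only for its $\ell$-th closest facility, Kumar and Raichel [15] treat the median objective with a common rank. Chakrabarty, Cote and Sarkar [6] treat the center objective with arbitrary ranks. If clients may be discarded, their factor is $4t-1$ for $t$ distinct ranks, and they show that the partitions they use can require diameter $\Omega(t)$.

We know of no published constant factor for ordered objectives with arbitrary ranks.

To be precise, let $\mathcal N=(\mathcal G,l)$ be a connected undirected network with node set $\mathcal V$ and shortest path distance $d$. Let $F$ be a finite set of sites, several of which may lie at the same point. A *solution* is a set $S\subseteq F$ with $|S|=p$. We write $d^\ell(v,S)$ for the distance from $v$ to its $\ell$-th closest member of $S$.

There are $M$ demands. Demand $i$ has a node $v_i$, a weight $w_i\ge0$ and a rank $\ell_i\in\{1,\dots,p\}$, and a node may carry many demands. Put $d_i(S)=w_i\,d^{\ell_i}(v_i,S)$ and sort these numbers as $d_{(1)}(S)\le\dots\le d_{(M)}(S)$. The problem is

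$$\min_S\ M_\lambda(S):=\sum_{i=1}^M\lambda_i\,d_{(i)}(S),\qquad 0\le\lambda_1\le\dots\le\lambda_M. \tag{1}$$

In the scheme used in [17] we denote it by $p/\mathcal G/\lambda_1\le\dots\le\lambda_M/d^\ell(\mathcal V,F)/\Sigma_{ord}$. It contains the four criteria named above. With $\lambda\equiv1$ and one demand for each node and rank, it is the model of [19] with arbitrary fractions. All data are rational.

We approximate (1) within an absolute constant (Theorem 4.2). More generally, there are absolute constants $c$ and $C$ such that, for any nondecreasing functions $f_i\ge0$, we find in polynomial time a solution $S$ with

$$\sum_i f_i\big(d^{\ell_i}(v_i,S)/c\big)\le C\min_{S^*}\sum_i f_i\big(d^{\ell_i}(v_i,S^*)\big). \tag{2}$$

No convexity or growth condition on the $f_i$ is needed (Theorem 4.1).

These results also cover facilities placed anywhere on the edges, with co-location allowed. Moving a facility to its nearest node at most doubles its distance from every node, so we may take $p$ copies of each node as sites. The running time is then polynomial in $p$ and the input size.

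The following example shows why rounding a fractional solution is not enough.

**Counterexample.** Take one edge of length 1, a demand of weight 1 and rank $\ell$ at each end, and $p=2\ell-1$. Both demands use the middle facility, so every solution has total distance 1. Consider a relaxation that counts a demand as covered to the extent $\min\{1,y/\ell\}$ when $y$ facilities are within reach. It opens $\ell-\frac12$ facilities at each end and pays only $1/\ell$.

Our algorithm works instead with distributions over solutions. It gives up demands at distances where they are unlikely to be served. Each remaining demand either belongs to a group of small diameter, which dynamic programming handles exactly, or is surrounded by many demands of at least its rank. For those of the second kind, it suffices that a small fraction of the facilities which are *probably* nearby be *certainly* nearby. The main difficulty is to achieve this everywhere at once, without opening an extra facility.

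Section 2 resolves this difficulty on trees. Section 3 passes to general networks, and Section 4 treats (1), (2) and related models. Section 5 lists some questions that remain open.

## 2 Properties of random flows on trees

Fix a rooted tree with $n\ge2$ nodes. Some of its leaves are *sources*; the root is not one. The edge from a node $a$ to its parent is called arc $a$. For a real vector $X$ indexed by the arcs, we read $X_a$ as the net amount moving towards the root, and put

$$\partial X(v)=\sum_{u\text{ child of }v}X_u-X_v,\qquad X_{\rm root}:=0.$$

We call $X$ a *flow* if $\partial X(v)\ge0$ at every non-source $v$. It *meets* a vector $e\ge0$ if $\partial X(v)\ge e_v$ at every non-source $v$.

A *cost* is a function $G(X)=\sum_a g_a(X_a^+)$, where $x^+=\max\{x,0\}$ and each $g_a:[0,\infty)\to[0,\infty]$ is nondecreasing. Thus descending is free, while ascending may be subject to fixed charges and hard capacities. We shall often use that

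$$Y\le\max\{X^1,\dots,X^k\}\text{ componentwise}\quad\Longrightarrow\quad G(Y)\le\sum_j G(X^j). \tag{3}$$

All probability spaces are finite, and all outcomes have positive probability.

**Theorem 2.1** *Let $G$ be a cost and $X$ a random flow with $\Pr[\partial X(v)\ge e_v]\ge\frac12$ at every non-source $v$. Then some flow $Y$ meets $e$ and satisfies $G(Y/17)\le2^{68}\,\mathbb E\,G(X)$.*

Let $P(\theta,\kappa)$ denote this statement for our fixed tree and all $e,G,X$, with the conclusion replaced by $G(Y/\theta)\le\kappa\,\mathbb EG(X)$. We may always assume $\mathbb EG(X)<\infty$. We shall reduce $\kappa$ at the expense of $\theta$, and then $\theta$ at the expense of $\kappa$. The two steps together reduce both. We first weaken the hypothesis.

**Lemma 2.2** *Assume $P(\theta,\kappa)$. Let $k\ge2$ be an integer and $X$ a random flow with $\mathbb E\min\{\partial X(v),e_v\}\ge2e_v/k$ at every non-source $v$. Then, for every cost $G$, some flow $Y$ meets $e$ and satisfies $G(Y/(k^2\theta))\le k\kappa\,\mathbb EG(X)$.*

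**Proof.** The hypothesis gives $\Pr[\partial X(v)\ge e_v/k]\ge1/k$. For independent copies $X^1,\dots,X^k$ of $X$, put $X'=k\sum_jX^j$. Then
$$\Pr[\partial X'(v)\ge e_v]\ge1-(1-1/k)^k\ge\tfrac12.$$
By (3), $\mathbb EG(X'/k^2)\le k\,\mathbb EG(X)$. Apply $P(\theta,\kappa)$ to $X'$ and the cost $G(\cdot/k^2)$. $\square$

Both of the next proofs start from a random flow $X$ as in Theorem 2.1 and decompose it into paths. For each outcome $\omega$, ordinary flow decomposition gives paths that start at sources, each carrying a positive *amount*, with two properties:

- The paths ending at $v$ have total amount $e_v$ if $\partial X(\omega)(v)\ge e_v$, and total amount 0 otherwise.
- The total amount $x_a(\omega)$ ascending arc $a$ is at most $X_a^+(\omega)$.

Every path ascends to its *apex* and then descends, possibly by no arcs. Its *mass* is its amount times $\Pr[\omega]$. The paths ending at $v$ therefore have total mass at least $e_v/2$. We split paths into parallel copies when needed, and identify a family of paths with its net vector on the arcs.

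**Lemma 2.3** *For every positive integer $R$, $P(\theta,\kappa)$ implies $P(1088\,\theta,\ R+256\kappa/R)$.*

**Proof.** The apexes of the paths ending at $v$ lie between $v$ and the root. Divide these paths into *high* and *low* paths of equal total mass, so that no high apex is below a low apex. Let $\eta_v(\omega)\in[0,e_v]$ be the amount of the high paths of $\omega$ ending at $v$. Then $\mathbb E\eta_v\ge e_v/4$.

Draw independent outcomes $\omega_1,\dots,\omega_R$ and put $m_a=\max_jx_a(\omega_j)$. Call $v$ *lucky* if $\frac1R\sum_j\eta_v(\omega_j)\ge e_v/8$. By Chebyshev's inequality, $v$ is unlucky with probability at most $16/R$.

For each lucky $v$, take the sampled high paths ending at $v$ and multiply their amounts by a factor at most $8/R$, so that they total exactly $e_v$. Let $H$ be the sum of all these paths.

For an arbitrary outcome $\omega$, let $U(\omega)$ be the sum of its low paths ending at unlucky nodes, and $V(\omega)$ the sum of its low paths ending at lucky nodes. With the sample fixed, define
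$$X'(\omega)=2H+U(\omega)-V(\omega).$$
At a lucky node, $\partial X'(v)\ge2e_v-e_v=e_v$. At an unlucky node, $\partial X'(v)$ lies in $[0,e_v]$ and has mean at least $e_v/4$. So $X'$ is a random flow to which Lemma 2.2 applies with $k=8$.

Let the superscripts $\uparrow$ and $\downarrow$ denote ascending and descending amounts. We have $H_a^\uparrow\le8m_a$. If a low path to $v$ descends arc $a$, then so does every high path to $v$. Hence $V_a^\downarrow\le H_a^\downarrow$, and
$$X'_a(\omega)\le16m_a+U_a^\uparrow(\omega)-V_a^\uparrow(\omega). \tag{4}$$

Call the pair $(a,\omega)$ *exposed* if $U_a^\uparrow(\omega)>V_a^\uparrow(\omega)$. The sum $U_a^\uparrow(\omega)+V_a^\uparrow(\omega)$ does not depend on the sample, and the mean of its first term is at most $16/R$ times that sum. By Markov's inequality, a fixed pair is exposed with probability at most $32/R$.

Define a cost $G'$ by $g'_a(x)=0$ for $x\le m_a$ and $g'_a(x)=g_a(x)$ otherwise. By (4), $X'_a(\omega)/17$ is always at most $\max\{m_a,X_a^+(\omega)\}$, and it is at most $m_a$ unless $(a,\omega)$ is exposed. Therefore
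$$G'(X'(\omega)/17)\le\sum_{a:\,(a,\omega)\text{ exposed}}g_a(X_a^+(\omega)).$$

Apply Lemma 2.2 with the cost $G'(\cdot/17)$, and use $G\le G'+G(m)$. We obtain a flow $Y$ meeting $e$ with
$$G\Big(\frac{Y}{1088\,\theta}\Big)\le G(m)+8\kappa\,\mathbb E_\omega\sum_{a:\,(a,\omega)\text{ exposed}}g_a(X_a^+(\omega)).$$
Averaged over the sample, the right side is at most $(R+256\kappa/R)\,\mathbb EG(X)$. Some sample does at least as well as the average. $\square$

The use of a sample to make most of a fractional solution unnecessary is in the spirit of the bridge lemma for Steiner trees [2]. What matters here is that the factor 1088 does not depend on $R$.

**Lemma 2.4** *For every positive integer $N$, $P(\theta,\kappa)$ implies $P(8+3072\,\theta/N,\ 8N+32N\kappa)$.*

**Proof.** Put $\varepsilon=1/(8N)$, and split outcomes so that each has probability at most $\varepsilon$. Let $\beta_a$ be the least $b\ge0$ with $\Pr[x_a>b]\le\varepsilon$. Then $\Pr[x_a\ge\beta_a]\ge\varepsilon$, so
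$$G(\beta)\le8N\,\mathbb EG(X). \tag{5}$$
Call arc $a$ *heavy* in $\omega$ if $x_a(\omega)>2\beta_a$.

*Step 1: cutting the paths.* A path that ascends no heavy arc is a *tail* in its entirety. Every other path has a *head*, which runs from its source up to and including the last heavy arc that it ascends.

Visit the non-root nodes, children before parents. A path is *active* at $v$ if it has a head, ascends arc $v$ after its head, and has not yet been cut. As long as the outcomes having a path active at $v$ have total probability at least $\varepsilon$, repeat the following.

1. Choose a set $\Lambda$ of such outcomes with $\varepsilon\le\Pr[\Lambda]\le2\varepsilon$.
2. Let $b>0$ be the least total active amount among the outcomes in $\Lambda$.
3. In each outcome of $\Lambda$, cut active paths of total amount $b$ at $v$.

The paths cut in one repetition form a *bundle* $(\Lambda,b)$ at $v$. Each repetition exhausts at least one outcome, so the process ends.

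The part of a cut path after the cut is its *tail*. The *body* of a path with a head runs from the end of the head to the cut, or to the destination if the path is never cut. A body may consist of a single node. By construction,
$$\Pr[\text{some body ascends arc }a]<\varepsilon\quad\text{for every }a. \tag{6}$$

*Step 2: averaging the tails.* Let $\Phi$ be the expected sum of the tails. Tails ascend no heavy arc, so $\Phi\le2\beta$.

Call $v$ *open* if the uncut paths that have a head and end at $v$ have mass at least $e_v/4$. If $v$ is not open, the tails ending at $v$ have mass at least $e_v/4$. Put
$$e'_v=e_v\,\mathbf 1[v\text{ open}]+\sum_{(\Lambda,b)\text{ at }v}b/N.$$
The tails starting from a bundle have mass $b\Pr[\Lambda]\le b/(4N)$. Consequently,
$$\text{if a flow }Y'\text{ meets }e',\text{ then }Y'+4\Phi\text{ is a flow meeting }e. \tag{7}$$

*Step 3: superposing $N$ outcomes.* Draw independent outcomes $\omega_1,\dots,\omega_N$ and put $m_a=\max_jx_a(\omega_j)$. A path of $\omega_j$ with a head is *kept* if the following hold for every $k\ne j$:

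- (i) $x_a(\omega_k)\le\beta_a$, where $a$ is the last arc of its head;
- (ii) if its body ascends any arcs, then no body of $\omega_k$ ascends the last of them.

Given $\omega_j$, such a path is kept with probability at least $1-2N\varepsilon=\frac34$, by (6) and the choice of $\beta$.

We claim that there is a flow $X^\circ\le3m$ such that $\partial X^\circ(v)$ is at least the amount of the kept bodies ending at $v$, for every non-source $v$.

First, the kept bodies ascending a given arc all come from one sample. Indeed, take two bodies ascending that arc. One of them ascends the last ascending arc of the other, so (ii) excludes different samples. The kept bodies therefore ascend arc $a$ with amount at most $m_a$.

It remains to supply these bodies. Let $I^j_a$ be the amount of the heads of $\omega_j$ on arc $a$, and let $J^j_a\le I^j_a$ be the amount of those heads that continue beyond $a$. Put $Q_a=2\max_jI_a^j\le2m_a$. At a non-source $v$ we have $I^j_v=\sum_uJ^j_u$, where $u$ runs over the children of $v$ and $I^j_{\rm root}=0$. Hence
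$$\partial Q(v)\ge\sum_u2\big(\max_jI^j_u-\max_jJ^j_u\big),$$
and every term is nonnegative.

Suppose that the head of a kept path of $\omega_j$ ends with arc $u$. Then $I^j_u=x_u(\omega_j)>2\beta_u$. By (i), every other sample has amount at most $\beta_u$ on $u$, and so has no head ending with $u$. The term for $u$ is thus at least
$$2\min\{I^j_u-J^j_u,\ I^j_u/2\}\ge I^j_u-J^j_u,$$
which is the amount of all heads ending with $u$. So $\partial Q(v)$ covers the kept bodies starting at $v$. The sum $X^\circ$ of $Q$ and the kept bodies proves the claim.

*Step 4: meeting $e'$.* Put $X'=X^\circ/N$. We match each term of $e'_v$ with a separate contribution to $\partial X'(v)$.

If $v$ is open, the kept uncut paths contribute at most $e_v$, with mean at least $\frac34\cdot\frac14e_v$.

For a bundle $(\Lambda,b)$, count its kept paths only when exactly one sample lies in $\Lambda$. This contribution is at most $b/N$. Given $\omega_j\in\Lambda$, a path of the bundle is counted with probability at least $1-4N\varepsilon=\frac12$. The mean contribution is therefore at least $\varepsilon b/2=b/(16N)$.

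It follows that $\mathbb E\min\{\partial X'(v),e'_v\}\ge e'_v/16$. Moreover, $\mathbb EG(NX'/3)\le\mathbb EG(m)\le N\,\mathbb EG(X)$. Apply Lemma 2.2 with $k=32$ and the cost $G(N\cdot/3)$. It gives a flow $Y'$ meeting $e'$ such that the vector $W=NY'/(3072\,\theta)$ satisfies $G(W)\le32N\kappa\,\mathbb EG(X)$. Finally,
$$Y'+4\Phi\le(8+3072\,\theta/N)\max\{W,\beta\},$$
and the lemma follows from (3), (5) and (7). $\square$

**Proof of Theorem 2.1.** For each non-source $v$, some outcome has $\partial X(v)\ge e_v$ and cost at most $2\,\mathbb EG(X)$. Adding these flows shows $P(n,2n)$.

Apply Lemma 2.3 with $R=2^{37}$ and then Lemma 2.4 with $N=2^{23}$. Since $3072\cdot1088\le N/2$ and $32N\cdot256/R=\frac12$, we obtain
$$P(\theta,\kappa)\ \Longrightarrow\ P(8+\theta/2,\ 2^{66}+\kappa/2).$$
Finitely many repetitions lead from $P(n,2n)$ to $P(17,2^{68})$. $\square$

We now translate Theorem 2.1 into a statement on facilities. A family of sets is *laminar* if any two members are nested or disjoint.

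**Theorem 2.5** *Let $\mathcal L$ be a laminar family of nonempty subsets of $F$, and let $h(S)=\sum_{A\in\mathcal L}h_A(|S\cap A|)$, where each $h_A$ is finite, nonnegative and nonincreasing. Let $S$ be a random solution, and let $t_A\ge0$ be integers with $\Pr[|S\cap A|\ge t_A]\ge\frac12$ for all $A\in\mathcal L$. Then some solution $S'$ satisfies*
$$|S'\cap A|\ge\lfloor t_A/34\rfloor\ \text{ for all }A\in\mathcal L,\qquad h(S')\le2^{71}\,\mathbb Eh(S).$$

**Proof.** We may assume that $|F|\ge2$ and that $\mathcal L$ contains $F$ and all singletons. Write $\bar h=\mathbb Eh(S)$. Raise each $t_A$ to the largest integer allowed by the hypothesis. Then $\Pr[|S\cap A|\le t_A]\ge\frac12$, so $\sum_Ah_A(t_A)\le2\bar h$.

Start with $T=\emptyset$ and visit the members of $\mathcal L$ in order of increasing size. Whenever $|T\cap A|<t_A$, add sites of $A$ until equality holds. Let $A_1,A_2,\dots$ be the maximal members at which sites were added. They are disjoint, they cover $T$, and $|T\cap A_j|=t_{A_j}$.

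For each $j$ with $|S\cap A_j|\ge t_{A_j}$, replace $S\cap A_j$ by an equally large subset of $A_j$ containing $T\cap A_j$. Call the resulting random solution $\tilde S$. Every site of $T$ belongs to $\tilde S$ with probability at least $\frac12$. For each $A$, the number $|\tilde S\cap A|$ either equals $|S\cap A|$ or is at least $t_A$. Hence $\mathbb Eh(\tilde S)\le3\bar h$. Fix an outcome $S^0$ of $\tilde S$ with $h(S^0)\le3\bar h$, and write $s_A=|S^0\cap A|$.

Regard $\mathcal L$ as a tree with root $F$, whose sources are the singletons of $S^0$. Then $X_A=s_A-|\tilde S\cap A|$ defines a random flow. It satisfies the hypothesis of Theorem 2.1 with $e=1$ on the singletons of $T\setminus S^0$ and $e=0$ elsewhere. Put
$$g_A(x)=h_A(\lfloor s_A-x\rfloor)\ \text{ for }x\le s_A,\qquad g_A(x)=\infty\ \text{ otherwise}.$$
Then $G(X)\le h(S^0)+h(\tilde S)$. So there is a flow $Y$ meeting $e$ with $G(Y/17)\le6\cdot2^{68}\bar h$. As this is finite, $Y_A\le17s_A$ for all $A$.

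Put $z_A=s_A-Y_A/34$, so that $z_F=p$. Since $Y$ is a flow, $z_A$ is at least the sum of $z$ over the children of any non-singleton $A$. On singletons, $z$ is nonnegative. It is at least $\frac12$ on those of $S^0$, and at least $\frac1{34}$ on those of $T\setminus S^0$. Thus $z_A\ge|T\cap A|/34\ge t_A/34$.

Each integer $n_A=\min\{|A|,\lfloor z_A\rfloor\}$ is again at least the sum of these integers over the children of $A$, and $n_F=p$. Adding sites from the leaves upwards therefore gives a solution $S'$ with $|S'\cap A|\ge n_A$ for all $A$. We have $n_A\ge\lfloor t_A/34\rfloor$ and $n_A\ge\lfloor s_A-Y_A^+/17\rfloor$. The second inequality gives $h(S')\le h_F(p)+G(Y/17)\le2^{71}\bar h$. $\square$

## 3 Extension to general networks

A *request* $\rho$ consists of a node $v_\rho$, a radius $r_\rho\ge0$, a rank $\ell_\rho$ and a penalty $\pi_\rho\ge0$. Its *ball* is the set of sites within distance $r_\rho$ of $v_\rho$. A solution *fails* $\rho$ if it has fewer than $\ell_\rho$ sites in this ball. For $\alpha\ge1$ put
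$$\Pi_\alpha(S)=\sum_\rho\pi_\rho\,\mathbf 1\big[d^{\ell_\rho}(v_\rho,S)>\alpha r_\rho\big].$$
Set $K=68$ and $\Gamma=46K$. The constants of the introduction are $c=2\Gamma^2$ and $C=2^{74}$.

Suppose for now that all radii are integer powers of $\Gamma$ and all balls are nonempty. Given a set $\mathcal U$ of requests, we construct a laminar family. Forests built across geometric radius classes also appear in [1], and the scan by decreasing rank below is the variant of [13] used in [6].

A request $\rho\in\mathcal U$ of radius $r$ is *surrounded* if $\mathcal U$ contains $K$ requests of radius $r$ and rank at least $\ell_\rho$ whose balls are pairwise disjoint and whose nodes lie within $6Kr$ of $v_\rho$. We fix $K$ such requests, possibly including $\rho$, as its *witnesses*. The other requests of $\mathcal U$ are *isolated*.

For each $r$, scan the surrounded requests of radius $r$ by nonincreasing rank. Make a request a *pivot* if its node is more than $30Kr$ from the nodes of all earlier pivots of radius $r$.

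The *block* of an isolated request is its ball. The block of a pivot is the union of the balls of its witnesses. The *$r$-clusters* are the classes of the finest partition of $F$ that splits no block of a request of radius at most $r$. The clusters for all $r$ form a laminar family.

**Lemma 3.1** *Every $r$-cluster has diameter at most $\Gamma r$.*

**Proof.** Below the smallest radius the clusters are singletons. Assume that the $(r/\Gamma)$-clusters have diameter at most $r$.

First merge these clusters along the balls of the isolated requests of radius $r$. Consider a resulting class that contains such a ball. Its isolated requests of radius $r$ are connected by chains in which consecutive nodes are at most $3r$ apart. Let $\rho$ be one of least rank among them.

Suppose that a chain from $\rho$ reaches distance $6Kr$ from $v_\rho$. For each $j=0,\dots,K-1$, it contains a request whose node has distance in $[6jr,6jr+3r)$ from $v_\rho$. These $K$ requests have disjoint balls and rank at least $\ell_\rho$. Then $\rho$ is surrounded, a contradiction.

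Every site of the class is within $2r$ of the node of one of its requests. So the class has diameter at most $12Kr+4r\le16Kr$.

Now merge along the blocks of the pivots of radius $r$. Each block lies within $7Kr$ of the node of its pivot. Two such blocks are therefore more than $16Kr$ apart, and no class meets both. The new classes have diameter at most $14Kr+2\cdot16Kr=\Gamma r$. $\square$

For an isolated request or a pivot $\rho$, let $A_\rho$ be the $r_\rho$-cluster containing its block. Put
$$h(S)=\sum_{\rho\text{ isolated}}\pi_\rho\,\mathbf 1\big[|S\cap A_\rho|<\ell_\rho\big].$$
Since $A_\rho$ contains the ball of an isolated $\rho$, we have $h\le\Pi_1$.

Call $S$ *admissible* if $|S\cap A_\rho|\ge\ell_\rho$ for every pivot $\rho$. A surrounded request of radius $r$ has a pivot of at least its rank within distance $30Kr$. The cluster of that pivot lies within $30Kr+7Kr+\Gamma r\le2\Gamma r$ of the node of the request. The cluster of an isolated request also lies within $2\Gamma r$ of its node. Hence
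$$\Pi_{2\Gamma}(S)\le h(S)+\sum_{\rho\notin\mathcal U}\pi_\rho\quad\text{for every admissible }S. \tag{8}$$

It remains to find a good set $\mathcal U$. We follow the round-or-cut principle of Chakrabarty and Negahbani [7], using the classical perceptron update to process the cuts.

**Theorem 3.2** *There is a deterministic polynomial algorithm which, for any list of requests, finds a solution $S$ with $\Pi_c(S)\le C\min_{S^*}\Pi_1(S^*)$.*

**Proof.** Replace each zero radius by a positive number smaller than $1/c$ times the least positive distance between a node and a site. This changes neither $\Pi_1$ nor $\Pi_c$. Round the radii up to powers of $\Gamma$, which does not increase $\Pi_1$. Delete the requests with empty balls, which every solution fails, and scale the penalties to integers. It now suffices to achieve $\Pi_{2\Gamma}(S)\le C\,\Pi_1(S^*)$, where $S^*$ is optimal for the modified list.

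Let $m\ge1$ be the number of requests. Suppose that we know a positive number $Z\ge\Pi_1(S^*)$, and put
$$\mathcal Q=\Big\{y\in[0,1]^m:\ \sum_\rho\pi_\rho y_\rho\le Z\Big\}.$$
The indicator vector $y^*$ of the requests failed by $S^*$ lies in $\mathcal Q$. Start with $y=0$ and repeat the following steps.

1. Apply the construction above to $\mathcal U=\{\rho:y_\rho\le\frac1{16}\}$. If there is an admissible $S$ with $h(S)\le2^{72}Z$, return it.

2. Say that $S$ *misses* the pivot $\rho$ if $|S\cap A_\rho|<34\,\ell_\rho$. Find a probability vector $\nu$ on the pivots that maximizes
$$\gamma(\nu)=\min_S\Big(\frac{h(S)}{4Z}+\sum_{\rho\text{ missed by }S}\nu_\rho\Big).$$

3. Divide each $\nu_\rho$ equally among the witnesses of $\rho$, obtaining a probability vector $a$ on the requests. Replace $y$ by the Euclidean projection of $y+a/16$ onto $\mathcal Q$. Then round each coordinate down to a multiple of $1/(1024m)$.

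Any sum of functions of the numbers $|S\cap A|$, with $A$ ranging over a laminar family, can be minimized over solutions by dynamic programming. The state is a member of the family together with the number of sites chosen in it, and children are combined one at a time. This performs Step 1. It also separates over the linear program of Step 2, which is therefore solvable in polynomial time [11]. The projection in Step 3 is a convex quadratic program. The rounding keeps $y$ in $\mathcal Q$ and bounds its encoding length.

The requests outside $\mathcal U$ have total penalty at most $16Z$. By (8), a returned solution satisfies
$$\Pi_{2\Gamma}(S)\le(2^{72}+16)Z\le CZ/2. \tag{9}$$

Suppose that Step 1 returns nothing. Then there is a pivot, since otherwise $S^*$ would qualify.

We claim that $\gamma(\nu)>\frac12$. If not, the minimax theorem gives a random solution $S$ with
$$\frac{\mathbb Eh(S)}{4Z}+\Pr[S\text{ misses }\rho]\le\frac12\quad\text{for every pivot }\rho.$$
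Apply Theorem 2.5, taking for $t_A$ the largest value of $34\,\ell_\rho$ over the pivots with $A_\rho=A$, and 0 if there is none. It yields an admissible solution with $h\le2^{71}\cdot2Z$. This contradicts the result of Step 1.

Since $h(S^*)\le Z$, the pivots missed by $S^*$ have $\nu$-weight more than $\frac14$. The 68 witnesses of a pivot $\rho$ have disjoint balls inside $A_\rho$ and rank at least $\ell_\rho$. So if $S^*$ misses $\rho$, it fails more than half of them. Hence $a\cdot y^*\ge\frac18$. On the other hand, $a\cdot y\le\frac1{16}$, because witnesses belong to $\mathcal U$. As $\|a\|\le1$,
$$\|y+a/16-y^*\|^2\le\|y-y^*\|^2-\tfrac1{256}.$$
The projection does not increase the distance to $y^*$, and the rounding increases its square by at most $\frac1{512}$. The squared distance is initially at most $m$. A solution is therefore returned after at most $512m$ updates.

Finally, run the procedure, limited to $512m$ updates, for every power of two $Z$ from $1/C$ up to $2(1+\sum_\rho\pi_\rho)$. Keep the returned solution with least $\Pi_{2\Gamma}$. If $\Pi_1(S^*)>0$, some $Z$ lies between $\Pi_1(S^*)$ and $2\Pi_1(S^*)$, and (9) gives the theorem. If $\Pi_1(S^*)=0$, then for $Z=1/C$ the integer $\Pi_{2\Gamma}(S)$ is at most $\frac12$, so it is zero. $\square$

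Section 2 enters only the analysis, so its constructions need not be efficient. The network enters only through the symmetry of $d$ and the triangle inequality.

## 4 Approximation of $p/\mathcal G/\lambda_1\le\dots\le\lambda_M/d^\ell(\mathcal V,F)/\Sigma_{ord}$

We first derive (2).

**Theorem 4.1** *Let $f_1,\dots,f_M:[0,\infty)\to[0,\infty)$ be nondecreasing. Given the values of each $f_i$ at 0 and at the distances from $v_i$ to the sites, a solution satisfying (2) can be found in deterministic polynomial time.*

**Proof.** For demand $i$, let $0=r_0<r_1<\dots<r_q$ consist of zero and the distances from $v_i$ to the sites. For each $j<q$, create a request with node $v_i$, rank $\ell_i$, radius $r_j$ and penalty $f_i(r_{j+1})-f_i(r_j)$. Telescoping gives, for every solution $S$,
$$\sum_if_i\big(d^{\ell_i}(v_i,S)\big)=\sum_if_i(0)+\Pi_1(S),\qquad \sum_if_i\big(d^{\ell_i}(v_i,S)/c\big)\le\sum_if_i(0)+\Pi_c(S).$$
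Apply Theorem 3.2. $\square$

For example, $f_i(x)=(w_ix)^q$ gives the factor $cC^{1/q}$ for the $L_q$-norm of the weighted distances, for each fixed integer $q\ge1$. The passage to ordered objectives uses the threshold formula of Ogryczak and Tamir [18] and an enumeration of the kind used in [4, 8, 9].

**Theorem 4.2** *For arbitrary ranks, arbitrary nonnegative demand weights and $0\le\lambda_1\le\dots\le\lambda_M$, problem (1) can be approximated within the factor $c(C+5)$ in deterministic polynomial time.*

**Proof.** Let $\Sigma_k(x)$ be the sum of the $k$ largest entries of $x$. Put $\lambda_0=0$ and $\mu_k=\lambda_{M-k+1}-\lambda_{M-k}\ge0$. Writing $d(S)=(d_i(S))_i$, we have $M_\lambda(S)=\sum_k\mu_k\Sigma_k(d(S))$. For every $t\ge0$,
$$\Sigma_k(x)\le kt+\sum_i(x_i-t)^+. \tag{10}$$

Let $o_1\ge\dots\ge o_M$ be the weighted distances of an optimal solution, and OPT its value. For each $k$, let $k'$ be the largest power of two not exceeding $k$. Let $t_k$ be the least number of the form $o_12^{-j}$, with $0\le j\le\lceil\log_2M\rceil$, that is at least $o_{k'}$. Then $t_k\ge o_k$, and
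$$\sum_i(o_i-t_k)^+\le\Sigma_k(o),\qquad kt_k\le4k'o_{k'}+o_1\le5\Sigma_k(o).$$

There are at most $M|F|$ possible values of $o_1$. Given $o_1$, the $t_k$ are determined by a monotone sequence of length $O(\log M)$ with $O(\log M)$ possible values. So we can try all possibilities in polynomial time and keep the best solution found.

For the correct choice, apply Theorem 4.1 with $f_i(x)=\sum_k\mu_k(w_ix-t_k)^+$. The minimum on the right of (2) is at most OPT. Applying (10) to $d(S)/c$ gives
$$M_\lambda(S)/c\le\sum_k\mu_kkt_k+C\cdot{\rm OPT}\le(5+C)\,{\rm OPT}.\qquad\square$$

Because the penalties in Theorem 3.2 are arbitrary, it also gives guarantees for all demands, ranks and distances separately, provided that a random solution is allowed. The duality argument is that of Carr and Vempala [5].

**Theorem 4.3** *Let requests and rational numbers $q_\rho$ be given. Suppose that some random solution fails each $\rho$ with probability at most $q_\rho$. Then one can compute in polynomial time a distribution on solutions with*
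$$\Pr[d^{\ell_\rho}(v_\rho,S)>cr_\rho]\le Cq_\rho\quad\text{for every }\rho.$$

**Proof.** Treat the penalties $\pi$ as variables, and consider the system
$$\pi\ge0,\qquad \tau\ge C\,\pi\cdot q+1,\qquad \Pi_c(S)\ge\tau\ \text{ for all solutions }S.$$
The hypothesis gives $\min_S\Pi_1(S)\le\pi\cdot q$ for all $\pi\ge0$. So whenever the first two conditions hold, Theorem 3.2 finds a violated inequality of the third kind. The ellipsoid method [11] thus produces polynomially many solutions whose inequalities already make the system infeasible. By Farkas' lemma, a distribution on these solutions has the required property. Linear programming finds it. $\square$

Lei and Church [16] combine the two orderings differently. Each node $v$ has a weight $w_v\ge0$ and fractions $b_{v1},\dots,b_{vp}\ge0$ summing to 1. The ordered median function is applied to the node totals
$$D_v(S)=w_v\sum_\ell b_{v\ell}\,d^\ell(v,S).$$
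For this model our factor depends on the fractions.

**Theorem 4.4** *Suppose that every node has at most $s$ positive fractions, and that its last positive fraction is at least $\delta$. For nondecreasing nonnegative $\lambda$, the model of Lei and Church can be approximated within $O(\min\{s,\ 1+\log(1/\delta)\})$ in deterministic polynomial time.*

**Proof.** Create a demand of weight $w_vb_{v\ell}$ and rank $\ell$ for each positive fraction. The $k$ most expensive demands belong to at most $k$ nodes, and each $D_v$ is at most $s$ times its largest term. Hence
$$\Sigma_k(d(S))\le\Sigma_k(D(S))\le s\,\Sigma_k(d(S))$$
for every $k$ up to the number of nodes. Theorem 4.2, applied with the same coefficients $\mu_k$, gives the factor $O(s)$.

For the second bound, fix $v$. For $u\in(0,1]$, let $\ell(u)$ be the largest $\ell$ with $\sum_{j\ge\ell}b_{vj}\ge u$. Then
$$D_v(S)=w_v\int_0^1d^{\ell(u)}(v,S)\,du.$$
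The integrand is nonincreasing, and it is constant on $(0,\delta]$. So $D_v(S)$ is within a factor 2 of
$$w_v\sum_{j=0}^{\lceil\log_2(1/\delta)\rceil}2^{-j}\,d^{\ell(2^{-j})}(v,S).$$
Apply the first argument to these shorter sums. $\square$

## 5 Conclusions

With exactly $p$ facilities, every ordered median objective with nondecreasing nonnegative weights can be approximated within one constant, whichever rank serves each demand. The same method handles sums of arbitrary nondecreasing nonnegative costs, after a constant dilation of the distances. Both results rest on Theorem 2.1: on a tree where descending is free, requirements that are each met with probability one half can all be met together, at constant congestion and cost.

Several questions remain. We have not tried to reduce the constants, and they are far too large for practical use. We do not know whether the factor in Theorem 4.4 can be made independent of the fractions. Finally, the factor $C$ in Theorem 3.2 means that a prescribed number of discarded demands is not respected exactly. Trimmed means and the other non-convex ordered objectives are therefore not covered by Theorem 4.2.
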